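# Minimax Rates for Matching the Oracle Rule in High Dimensional Sparse Quadratic Discriminant Analysis under Elliptical Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a classifier can match the oracle quadratic discriminant rule for two elliptical populations with $s$-sparse discriminant coefficients. The bound of Shen and Feng (2025) for their spatial-sign classifier SSQDA contains the term $s\sqrt{\log p/n}$, while the Gaussian rate is $s\log p/n$. We prove that the minimax rate for the absolute difference between a classifier's error and the oracle's is
$$
\Big\{\frac{s\log p}{n}+\sqrt{\frac{s\log p}{n}}\,\min(\kappa s,\sqrt{\kappa s})\Big\}\wedge1,
$$
where $\kappa$ bounds the dispersion of the squared radius. We assume bounded spectra and coefficient norms, a nondegenerate differential graph, $n\le p\log p$, $s\le p^{1/2-\gamma}$ and $s\log p=o(n)$. For multivariate $t$ populations with more than four degrees of freedom, the rate is $s\sqrt{\log p/n}\wedge1$. For these populations and $s\log p\ll n\ll s^2\log p$, we also construct an example in which the oracle is the Bayes rule and has limiting error $\Phi(-b)$, with $b$ arbitrarily large, but the error of SSQDA tends to $1/2$. In this example, the best limiting error of any classifier that selects its variables with false discovery rate at most $\alpha$ is $\Phi(-b\sqrt\alpha)$.

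**Keywords:** Elliptical distribution, False discovery rate, Minimax lower bound, Quadratic discriminant analysis, Spatial sign

## 1. Introduction

Quadratic discriminant analysis (QDA) is a standard way to separate two populations whose means $\mu_1,\mu_2$ and covariance matrices $\Sigma_1,\Sigma_2$ may both differ. With equal priors, the oracle rule $G_Q$ assigns $z$ to class 1 when
$$
Q(z)=(z-\mu_1)^TD(z-\mu_1)-\beta^T(2z-\mu_1-\mu_2)-L \tag{1.1}
$$
is positive. Here $D=\Sigma_2^{-1}-\Sigma_1^{-1}$ is the differential graph, $\beta=\Sigma_2^{-1}(\mu_2-\mu_1)$, and $L=\log(|\Sigma_1|/|\Sigma_2|)$.

When the dimension $p$ is large compared with the sample size $n$, this rule can be learned only under structural assumptions. Li and Shao (2015) threshold the sample moments, and Jiang et al. (2018) estimate the coefficients of (1.1) directly. For normal populations with $s$-sparse $D$ and $\beta$, Cai and Zhang (2021) show that the minimax excess error is $s\log p/n$, up to a factor $\log^2n$. Wang et al. (2021) study phase transitions for high dimensional QDA.

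For elliptical populations, $G_Q$ need not be the Bayes rule. Bose et al. (2015) therefore adjust the coefficient of $L$, and Zabolotnii (2026) describes the error floor of QDA in fixed dimension. In high dimensions, spatial signs have been used for precision matrices and linear rules (Lu and Feng, 2025; Zhuang and Feng, 2025). Shen and Feng (2025) use them to build the quadratic classifier SSQDA, with $G_Q$ as the benchmark. For $n\le p\log p$, their bound on the misclassification error $R$ reads
$$
\mathbb E\big[R(G_{\tilde Q})-R(G_Q)\big]\lesssim\frac1{\log p}+s\log n\sqrt{\frac{\log p}n}. \tag{1.2}
$$
They regard the gap to the Gaussian rate as an unavoidable cost of heavy tails, but give no lower bound. Their proof assumes that the radius $r$ satisfies $\mathrm{Var}(r^2)\lesssim p^{3/2}$, which excludes the $t_5$ and normal mixture distributions in their simulations. Yan et al. (2025) make the same assumption, and Feng (2026) reviews this line of work. We know of no lower bound for this problem that reflects the radial law.

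In this paper, we determine that cost. Put $\epsilon=\sqrt{s\log p/n}$, and let $\kappa$ bound the dispersion of $r^2/p$. We work with bounded spectra and coefficient norms, $n\le p\log p$, $s\le p^{1/2-\gamma}$ and $\epsilon\to0$.

1. For nondegenerate $D$, the minimax rate of $\mathbb E|R(\hat G)-R(G_Q)|$ is $\{\epsilon^2+\epsilon\min(\kappa s,\sqrt{\kappa s})\}\wedge1$, with no logarithmic gap. A modification of SSQDA attains it.
2. For every fixed non-normal scale mixture of normals with two finite moment conditions, the rate is $s\sqrt{\log p/n}\wedge1$, even if the mixing law is known. Matching the oracle then takes $n\gg s^2\log p$ observations, against $n\gg s\log p$ for normal data.
3. If $s^2\log p/n\to\infty$, SSQDA can be no better than guessing for $t$ populations whose Bayes rule is $G_Q$. In the same example, a classifier can approach the Bayes error only if almost all the variables it uses are absent from the Bayes rule.

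The first two results concern the absolute difference of the errors. They do not rule out classifiers that improve on $G_Q$ by departing from it. The third result, together with a lower bound for SSQDA itself, concerns the signed difference used in (1.2).

The cause is a cancellation that holds only near normality. An error $H$ in estimating $D$ shifts the quadratic term of (1.1) by about $(r^2/p)\,\mathrm{tr}(H\Sigma_1)$. It shifts the plug-in log-determinant by about $\mathrm{tr}(H\Sigma_1)$. For normal data the two shifts cancel, as Cai and Zhang (2021) observed. Otherwise a multiple of this linear functional remains, and it can be $\sqrt s$ times larger than $\|H\|_F$. The sparse prior that we use to make it large is standard in detection and functional estimation (Baraud, 2002; Cai and Low, 2004; Collier et al., 2017; Cai and Guo, 2017). Our contribution is to find its exact effect on the classification error.

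Section 2 describes the classifiers, and Section 3 states the minimax rates. Section 4 gives the examples, Section 5 concludes, and Section 6 contains the proofs.

### 1.1. Notations

For a matrix, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $|\cdot|$ is the determinant. The quantities $\|\cdot\|_0$, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise. The spatial sign is $U(x)=x/\|x\|_2$, with $U(0)=0$. The vector $u$ is uniform on the unit sphere of $\mathbb R^p$, $g$ is a standard normal vector, and $\Phi$ is the standard normal distribution function. For a function $q$, the rule $G_q$ equals 1 where $q>0$ and 2 elsewhere. We write $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$, and
$$
K=\sqrt{\log p/n},\qquad \epsilon=\sqrt s\,K,\qquad \omega=\kappa s .
$$
Limits are taken as $n\to\infty$, and inequalities are asserted for large $n$. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on quantities declared fixed.

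## 2. Spatial sign based quadratic rules in sparse setting

We observe independent samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ from
$$
X=\mu_1+r\Sigma_1^{1/2}u,\qquad Y=\mu_2+r\Sigma_2^{1/2}u,
$$
where $r>0$ is independent of $u$ and $\mathbb Er^2=p$. Write $\theta=(\mu_1,\mu_2,\Sigma_1,\Sigma_2)$ and $\tau=r^2/p$. A *normal scale mixture* is the special case $ru=\sqrt w\,g$, where $w>0$ is independent of $g$ and $\mathbb Ew=1$.

Given estimators $\check\mu_i$ and $\check\Sigma_i$, the direct approach of Cai and Zhang (2021) solves
$$
\begin{aligned}
\check D&\in\arg\min_A\Big\{\|A\|_1:\big\|\tfrac12\check\Sigma_1A\check\Sigma_2+\tfrac12\check\Sigma_2A\check\Sigma_1-\check\Sigma_1+\check\Sigma_2\big\|_{\max}\le\lambda_1\Big\},\\
\check\beta&\in\arg\min_v\big\{\|v\|_1:\|\check\Sigma_2v-\check\mu_2+\check\mu_1\|_\infty\le\lambda_2\big\},
\end{aligned} \tag{2.1}
$$
and classifies by the sign of
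$$
\check Q(z)=(z-\check\mu_1)^T\check D(z-\check\mu_1)-\check\beta^T(2z-\check\mu_1-\check\mu_2)-\log|I+\check D\check\Sigma_1|. \tag{2.2}
$$
Any undefined quantity is set to zero.

SSQDA, which we mark by tildes, takes $\tilde\mu_i$ to be the sample spatial median. Its $\tilde\Sigma_i$ is the spatial-sign covariance matrix centered at $\tilde\mu_i$, multiplied by a U-statistic for $\mathrm{tr}\,\Sigma_i$. That U-statistic equals the trace of the sample covariance matrix. When $n\le p\log p$, the prescribed tuning is $\lambda_1\asymp\lambda_2\asymp\epsilon$.

For the upper bounds we use the following modification, which we mark by hats.

1. Let $\hat\mu_i$ be the sample means.
2. Let $Z_l=(X_{2l}-X_{2l-1})/\sqrt2$ for $l\le N=\lfloor n/2\rfloor$. Split the values $\|Z_l\|_2^2$ into $\lceil8\log p\rceil$ equal blocks, discarding any remainder, and let $\hat t_1$ be the median of the block means. Put $\hat\Sigma_1=\hat t_1N^{-1}\sum_lU(Z_l)U(Z_l)^T$, and define $\hat\Sigma_2$ in the same way.
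3. Solve (2.1) with $\lambda_1=\lambda_2=C_1K$, where $C_1$ is a sufficiently large fixed constant.
4. Keep the $s$ entries of largest modulus in each solution, and symmetrize the matrix. Use the resulting $\hat D$ and $\hat\beta$ in (2.2) to obtain $\hat Q$.

Signs of differences (see Han and Liu, 2018) and medians of means (see Lugosi and Mendelson, 2019) are standard devices.

## 3. Theoretical results

We first give the assumptions and the upper bounds, and then the matching lower bounds. Fix $M_0\ge3$, $M_1\ge2$, $M_2>0$, $c_0\in(0,1/2]$ and $\gamma\in(0,1/2)$.

**Assumption 3.1.** (Sparse and bounded coefficients) $\|D\|_0\vee\|\beta\|_0\le s$ and $\|D\|_F\vee\|\beta\|_2\le M_0$.

**Assumption 3.2.** (Bounded spectra) The eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[M_1^{-1},M_1]$.

**Assumption 3.3.** (Nondegenerate differential graph) At least seven eigenvalues of $D$ have modulus at least $c_0$.

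**Assumption 3.4.** (Radial dispersion) $\mathbb E\tau^2\le1+\kappa$ and $\mathbb E\tau^{-1}\le1+\kappa$, where $6/p\le\kappa\le M_2$.

**Assumption 3.5.** (Growth) $n\le p\log p$, $32\le s\le p^{1/2-\gamma}$ and $\epsilon\to0$.

Let $\Theta(s)$ be the set of $\theta$ satisfying Assumptions 3.1–3.3, and let $\mathcal R(\kappa)$ be the set of radial laws satisfying Assumption 3.4. The normal law belongs to every $\mathcal R(\kappa)$.

Assumption 3.3 takes the place of the usual bound on the density of $Q$. It resembles the sufficient condition in Remark 3 of Cai and Zhang (2021), and it excludes $D=0$. Dropping it would not affect the lower bounds. Assumption 3.4 says that $\mathbb E(\tau-1)^2\le\kappa$ and $\mathbb E\{(\tau-1)^2/\tau\}\le\kappa$.

**Theorem 3.1.** *Under Assumptions 3.1, 3.2, 3.4 and 3.5, with probability at least $1-CK^2$,*
$$
\|\hat D-D\|_F+\|\hat\beta-\beta\|_2\lesssim\epsilon .
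$$

The corresponding bound of Shen and Feng (2025) is $\sqrt s\,\epsilon$, with probability $1-O(1/\log p)$.

Let $z$ be a new observation, drawn from each class with probability $1/2$. Given the training data, let $R(G)$ be the probability that $G$ misclassifies $z$. We also use the disagreement loss of Cai and Zhang (2021), $\mathrm{dis}(G)=P\{G(z)\ne G_Q(z)\}$. Note that $|R(G)-R(G_Q)|\le\mathrm{dis}(G)$.

**Theorem 3.2.** *Under Assumption 3.5, uniformly over $\Theta(s)\times\mathcal R(\kappa)$,*
$$
\mathbb E\big|R(G_{\hat Q})-R(G_Q)\big|\lesssim\epsilon^2+\epsilon(\omega\wedge\sqrt\omega),\qquad
\mathbb E\,\mathrm{dis}(G_{\hat Q})\lesssim\epsilon(1+\sqrt\omega).
$$

Our main result is that neither bound can be improved. The infima below are over all classifiers built from the two samples.

**Theorem 3.3.** *Under Assumption 3.5,*
$$
\inf_{\hat G}\sup_{\Theta(s)\times\mathcal R(\kappa)}\mathbb E\big|R(\hat G)-R(G_Q)\big|\asymp\big\{\epsilon^2+\epsilon(\omega\wedge\sqrt\omega)\big\}\wedge1, \tag{3.1}
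$$
$$
\inf_{\hat G}\sup_{\Theta(s)\times\mathcal R(\kappa)}\mathbb E\,\mathrm{dis}(\hat G)\asymp\big\{\epsilon(1+\sqrt\omega)\big\}\wedge1. \tag{3.2}
$$

The rate (3.1) has three regimes.

| Radial dispersion | Minimax rate |
|---|---|
| $\kappa\le\sqrt{\log p/(ns)}$ | $s\log p/n$ |
| $\sqrt{\log p/(ns)}\le\kappa\le1/s$ | $\kappa s^{3/2}\sqrt{\log p/n}$ |
| $\kappa\ge1/s$ | $s\sqrt{\kappa\log p/n}\wedge1$ |

The choice $\kappa=p^{-1/2}$ implies the radial variance conditions of Shen and Feng (2025). The rate is then
$$
\frac{s\log p}n+s^{3/2}\sqrt{\frac{\log p}{np}} .
$$
This is much smaller than (1.2). It still exceeds the Gaussian rate when $ns\gg p\log p$, for instance when $p\asymp n$ and $s\gg\log p$.

We next consider distributions whose tails stay heavy as $p$ grows.

**Assumption 3.6.** (Fixed non-normal mixture) The populations are normal scale mixtures. The law of $w$ is fixed and is not a point mass, and $\mathbb Ew^2+\mathbb Ew^{-1}<\infty$.

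This covers the multivariate $t_\nu$ with $\nu>4$ and the contaminated normal, both scaled so that $\mathbb Ew=1$.

**Theorem 3.4.** *Under Assumptions 3.5 and 3.6, whether or not the law of $w$ is known,*
$$
\inf_{\hat G}\sup_{\Theta(s)}\mathbb E\big|R(\hat G)-R(G_Q)\big|\asymp\inf_{\hat G}\sup_{\Theta(s)}\mathbb E\,\mathrm{dis}(\hat G)\asymp s\sqrt{\frac{\log p}n}\wedge1 .
$$

Thus the term $s\sqrt{\log p/n}$ in (1.2) is the exact rate for the heavy-tailed distributions that motivate SSQDA.

## 4. Examples under heavy-tailed distributions

We now turn to the signed difference. For SSQDA itself, the difference of Theorem 3.4 occurs in the unfavorable direction.

**Theorem 4.1.** *Let Assumptions 3.5 and 3.6 hold, and let $s\to\infty$. Suppose that $\lambda_j/K\to\infty$ and $\lambda_j=o(sK\wedge1)$ for $j=1,2$. Then there is a sequence $\theta\in\Theta(s)$ along which*
$$
\mathbb P\big\{R(G_{\tilde Q})-R(G_Q)\ge c\,(sK\wedge1)\big\}\to1 .
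$$

The prescribed tuning $\lambda_j\asymp\epsilon$ satisfies these conditions.

Now suppose that $sK\to\infty$, so that $s\log p\ll n\ll s^2\log p$. Fix $b>0$, let $k=\lfloor s/2\rfloor$, and take integers $m\to\infty$ with $m=o(s^2K^2)$. For each $k$-subset $T$ of $\{m+1,\dots,p\}$, define $\theta_T$ by $\mu_1=\mu_2=0$, $\Sigma_1=I$ and $\Sigma_2^{-1}=\mathrm{diag}(e^{x_1},\dots,e^{x_p})$, where
$$
x_j=\begin{cases}-b\sqrt{8/m},&j\le m,\\ b\sqrt{8m}/k,&j\in T,\\0,&\text{otherwise.}\end{cases} \tag{4.1}
$$
These parameters satisfy Assumptions 3.1 and 3.2 with $M_0=3(b\vee1)$ and $M_1=2$. They do not satisfy Assumption 3.3. They have $|\Sigma_1|=|\Sigma_2|$.

**Theorem 4.2.** *Let Assumptions 3.5 and 3.6 hold, let $sK\to\infty$, and consider the family (4.1).*

*(i) For every $T$, the rule $G_Q$ is the Bayes rule, and $R(G_Q)\to\Phi(-b)$.*

*(ii) Suppose that $P(w=1)=0$, and that $\lambda_j/K\to\infty$ and $m\lambda_j\to0$ for $j=1,2$. Then, along some sequence $\theta_T$, we have $\|\tilde D-D\|_F\to0$ and $R(G_{\tilde Q})\to1/2$ in probability.*

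Since $m$ may grow arbitrarily slowly, part (ii) gives an example for every tuning sequence with $K\ll\lambda_j\ll1$.

The last theorem applies to all methods. Suppose that a procedure selects a set $\hat J$ of variables and returns a rule $\hat G$, not necessarily quadratic, that depends on $z$ only through $z_{\hat J}$. Let $J_T=\{1,\dots,m\}\cup T$ be the set of variables used by the Bayes rule. The false discovery rate is $\mathrm{FDR}=\mathbb E\{|\hat J\setminus J_T|/(|\hat J|\vee1)\}$.

**Theorem 4.3.** *Let Assumptions 3.5 and 3.6 hold, let $sK\to\infty$, and suppose that $w$ has a density. For the family (4.1) and every fixed $\alpha\in[0,1)$,*
$$
\inf_{(\hat J,\hat G):\ \max_T\mathrm{FDR}\le\alpha}\ \max_T\ \mathbb E\,R(\hat G)\longrightarrow\Phi(-b\sqrt\alpha).
$$

For normal populations with the same parameters, the first $m$ variables already give the limiting error $\Phi(-b)$, with no false discovery. For $t$ populations, a vanishing false discovery rate forces the limiting error $1/2$.

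Donoho and Jin (2008) found that good linear classifiers may have a high false discovery rate, because weak useful features are hard to tell from null ones. The reason here is different. The null variables are themselves useful, because they measure the scale of the new observation in place of the undetectable variables in $T$.

## 5. Conclusion

Under Assumptions 3.1–3.5, the cost of matching the oracle QDA rule depends on the radial law through $\kappa s$. For a fixed heavy-tailed mixture, the required sample size rises from $s\log p$ to $s^2\log p$. Between these two sizes, an accurate estimate of the differential graph need not give an accurate classifier, and false discovery control can be incompatible with Bayes consistency. We have not determined the rates for $s\gtrsim\sqrt p$ or without Assumption 3.3. We also have not determined the minimax rate of the signed difference over unrestricted classifiers.

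## 6. Appendix: Proofs of Theorems

### 6.1. Useful lemmas

For a polynomial $q$ in $g$, let $\|q\|=\{\mathbb Eq(g)^2\}^{1/2}$. If $q=g^TAg-\mathrm{tr}A+v^Tg+c$ with $A$ symmetric, then $\|q\|^2=2\|A\|_F^2+\|v\|_2^2+c^2$. Call such a $q$ *$a$-regular* if at least seven eigenvalues of $A$ have modulus at least $a$. Put $F(q)=P\{q(g)>0\}$.

**Lemma 6.1.** *Let $q$ be $a$-regular. Then $F$ is three times continuously differentiable near $q$ on the space of polynomials of degree at most two. For $h,h_1,h_2,h_3$ in this space and $1\le j\le3$,*
$$
|F^{(j)}(q)[h_1,\dots,h_j]|\le Ca^{-j}\prod_{l\le j}\|h_l\|,\qquad P(G_{q+h}\ne G_q)\le C\|h\|/a,
$$
*where $C$ is an absolute constant.*

*Proof.* Rotate $g$ so that $q=\sum_l(\alpha_lg_l^2+v_lg_l)+c'$, with $|\alpha_1|,\dots,|\alpha_7|\ge a$. For a Schwartz function $\psi$, van der Corput's second derivative estimate gives
$$
\Big|\int e^{\mathrm it(\alpha x^2+vx)}\psi(x)\,dx\Big|\le C_\psi(1+|t\alpha|)^{-1/2},
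$$
uniformly in $v$. Expand a polynomial $\pi$ of degree at most six in orthonormal Hermite polynomials of $g_1,\dots,g_7$. The number of terms is bounded. Each coefficient is a function of the other coordinates with $L^2$ norm at most $\|\pi\|$. Hence
$$
|\mathbb E\,\pi e^{\mathrm itq}|\le C\|\pi\|(1+a|t|)^{-7/2}. \tag{6.1}
$$

If $\|h\|\le a/2$, then $q+h$ is $a/2$-regular. By (6.1), we may therefore differentiate the inversion formula, which expresses $F(q)-\frac12$ as a constant multiple of $\int_0^\infty t^{-1}\,\mathrm{Im}\,\mathbb Ee^{\mathrm itq}\,dt$, three times under the integral. Gaussian hypercontractivity gives $\|h_1\cdots h_j\|\le C\prod_l\|h_l\|$. Also $\int_0^\infty t^{j-1}(1+at)^{-7/2}dt\le Ca^{-j}$. This proves the first bound.

For the second bound, we may assume $0<\|h\|\le a/2$. Put $\pi=(\|h\|+h^2/\|h\|)/2$, so that $|h|\le\pi$ and $\|\pi\|\le C\|h\|$. Let $\psi_\eta(x)=\Phi(x/\eta)$. Fourier inversion of $\psi_\eta'$ and (6.1) give
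$$
\mathbb E|\psi_\eta(q+h)-\psi_\eta(q)|\le\int_0^1\mathbb E\,\pi\,\psi_\eta'(q+th)\,dt\le C\|h\|/a .
$$
Now let $\eta\to0$. ∎

Taking constant directions shows that the density of $q$ is bounded by $C/a$ and that its derivative is bounded by $C/a^2$.

**Lemma 6.2.** *Let $\Sigma$ satisfy Assumption 3.2, and let $U_1,\dots,U_N$ be independent copies of $U(\Sigma^{1/2}u)$. For fixed unit vectors $v,v'$ and $1\le t\le N$, with probability at least $1-2e^{-t}$,*
$$
\Big|v^T\Big(\frac{\mathrm{tr}\,\Sigma}N\sum_lU_lU_l^T-\Sigma\Big)v'\Big|\le C\big(\sqrt{t/N}+p^{-1/2}\big).
$$

*Proof.* We have $(\mathrm{tr}\,\Sigma)\,U_1U_1^T=p\,\Sigma^{1/2}uu^T\Sigma^{1/2}/W$, where $W=p\,u^T\Sigma u/\mathrm{tr}\,\Sigma$. Here $W\ge M_1^{-2}$, $\mathbb EW=1$ and $\mathrm{Var}\,W\le2\,\mathrm{tr}(\Sigma^2)/(\mathrm{tr}\,\Sigma)^2\le C/p$. The linear forms of $\sqrt p\,u$ are sub-Gaussian. So the Cauchy–Schwarz inequality bounds the bias by $Cp^{-1/2}$, and Bernstein's inequality bounds the centered part. ∎

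**Lemma 6.3** (Diaconis and Freedman, 1987). *For $1\le d\le p-4$, the first $d$ coordinates of $\sqrt p\,u$ are within total variation distance $2(d+3)/(p-d-3)$ of $N_d(0,I)$.*

### 6.2. The proof of Theorem 3.1

Put $E_i=\hat\Sigma_i-\Sigma_i$. We first show that, with probability at least $1-CK^2$,
$$
\begin{gathered}
\|\hat\mu_i-\mu_i\|_\infty,\quad\|E_i\|_{\max},\quad\|E_1D\Sigma_2\|_{\max},\quad\|E_2D\Sigma_1\|_{\max},\quad\|E_2\beta\|_\infty\ \le CK,\\
\max_{|J|\le5s}\|(E_i)_{JJ}\|_2\le C\epsilon .
\end{gathered} \tag{6.2}
$$

By Chebyshev's inequality, the values of $\tau$ in a sample sum to at most $2n$, except with probability $\kappa/n$. Given such radii, each coordinate of $\hat\mu_i-\mu_i$ is sub-Gaussian with variance proxy $C/n$. A union bound gives the first estimate.

The variables $\|Z_l\|_2^2$ have mean $\mathrm{tr}\,\Sigma_1$ and variance at most $Cp^2$. Apply Chebyshev's inequality within blocks and Hoeffding's inequality across blocks. This gives $|\hat t_i/\mathrm{tr}\,\Sigma_i-1|\le CK$, except with probability $1/p$.

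The vector $\Sigma_1^{-1/2}Z_l$ is spherical and almost surely nonzero, so Lemma 6.2 applies to $U(Z_l)$. We use it with $t=C\log p$ for the entrywise bounds, which involve $O(p^2)$ pairs of fixed bounded vectors. We use it with $t=Cs\log p$, on $1/4$-nets of the sparse unit spheres, for the last bound. Since $p^{-1/2}\le K$, (6.2) follows.

We now work on the event (6.2). We have $\Sigma_1D\Sigma_2=\Sigma_1-\Sigma_2$ and
$$
\hat\Sigma_1D\hat\Sigma_2-\Sigma_1D\Sigma_2=E_1D\Sigma_2+\Sigma_1DE_2+E_1DE_2 .
$$
The last term has maximum norm at most $C\|D\|_1K^2\le CK$. Hence $D$ is feasible in (2.1) for large $C_1$, and so is $\beta$.

Let $A$ be the difference between the matrix solution of (2.1) and $D$. Minimality of the $\ell_1$ norm gives $\|A\|_1\le2\sqrt s\|A\|_F$. Let $\mathcal VA=(\Sigma_1A\Sigma_2+\Sigma_2A\Sigma_1)/2$, and define $\hat{\mathcal V}$ in the same way from $\hat\Sigma_i$. Split $A$ into pieces $A_1,A_2,\dots$ of $s$ entries each, in decreasing order of modulus. Then
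$$
\sum_l\|A_l\|_F\le\|A\|_F+\|A\|_1/\sqrt s\le3\|A\|_F .
$$
Any two pieces involve at most $4s$ coordinates, so (6.2) gives $|\langle A_l,(\hat{\mathcal V}-\mathcal V)A_{l'}\rangle|\le C\epsilon\|A_l\|_F\|A_{l'}\|_F$. Therefore
$$
(M_1^{-2}-9C\epsilon)\|A\|_F^2\le\langle A,\hat{\mathcal V}A\rangle\le2\lambda_1\|A\|_1\le4C_1\epsilon\|A\|_F .
$$
Thus $\|A\|_F\lesssim\epsilon$. The same argument, with $\Sigma_2$ in place of $\mathcal V$, applies to the vector solution. Taking a best $s$-sparse approximation at most doubles each error, and symmetrization does not increase it. ∎

### 6.3. The proof of Theorem 3.2

The complement of (6.2) contributes at most $CK^2\le C\epsilon^2$, so we fix training data satisfying (6.2). Let $H=\hat D-D$. Let $J$ be the set of coordinates involved in $D,\hat D,\beta,\hat\beta$. Then $|J|\le5s$.

*Step 1: the error of the discriminant.* This step follows the idea of Cai and Zhang (2021). The matrices $I+D\Sigma_1$ and $I-D\Sigma_2$ are inverse to each other, and both are block triangular with respect to $J$. So $B=I+D_{JJ}(\Sigma_1)_{JJ}$ has inverse $I-D_{JJ}(\Sigma_2)_{JJ}$, and $L=\log|B|$.

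The matrix $E=H_{JJ}(\Sigma_1)_{JJ}+\hat D_{JJ}(E_1)_{JJ}$ satisfies $\|E\|_F\le C\epsilon$. Hence
$$
\log|I+\hat D\hat\Sigma_1|-L=\log|I+B^{-1}E|=\mathrm{tr}E+O(\epsilon)=\mathrm{tr}(H\Sigma_1)+O(\epsilon).
$$
Here we used $\|B^{-1}-I\|_F\le C$ and $\|\hat D\|_1\|E_1\|_{\max}\le C\epsilon$. Since $\|\Sigma_1-\Sigma_2\|_F\le C$, we may replace $\Sigma_1$ by $\Sigma_2$ in the last trace.

We also have $\|\mu_2-\mu_1\|_2\le C$ and $\|(\hat\mu_i-\mu_i)_J\|_2\le C\epsilon$. Expanding (2.2) thus gives, for $i=1,2$,
$$
(\hat Q-Q)(\mu_i+y)=y^THy-\mathrm{tr}(H\Sigma_i)+v_i^Ty+e_i, \tag{6.3}
$$
where $\|H\|_F+\|v_i\|_2+|e_i|\le C\epsilon$ and $|\mathrm{tr}(H\Sigma_i)|\le C\sqrt s\,\epsilon$.

*Step 2: disagreement.* Both rules depend only on $z_J$. By Lemma 6.3 and rotation invariance, we may take a new observation from class $i$ to be $\mu_i+\sqrt\tau\,\Sigma_i^{1/2}g$. This changes each probability by $O(s/p)=O(\epsilon^2)$.

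For fixed $\tau$, let $q_{i,\tau}$ and $h_{i,\tau}$ be $Q$ and $\hat Q-Q$, viewed as polynomials in $g$. By Assumption 3.3, $q_{i,\tau}+th_{i,\tau}$ is $c\tau$-regular for $|t|\le1$. Put $\xi=\sqrt s\,|\tau-1|$. Then (6.3) gives $\|h_{i,\tau}\|\le C\epsilon(1+\xi)$, and Lemma 6.1 gives
$$
P(G_{\hat Q}\ne G_Q\mid\tau)\le C\epsilon(1+\xi)/\tau . \tag{6.4}
$$
By Assumption 3.4 and the Cauchy–Schwarz inequality, $\mathbb E(\xi/\tau)\le C\sqrt\omega$. This proves the bound on the disagreement. It also proves the bound on the error when $\omega\ge1$.

*Step 3: the case $\omega<1$.* Define
$$
\Gamma(\tau,t)=\tfrac12\big\{1-F(q_{1,\tau}+th_{1,\tau})+F(q_{2,\tau}+th_{2,\tau})\big\},\qquad f(\tau)=\int_0^1\partial_t\Gamma(\tau,t)\,dt .
$$
The difference of the two errors is $\mathbb Ef(\tau)$. At $\tau=1$ the rule $G_Q$ is Bayes, so $\partial_t\Gamma(1,0)=0$. Lemma 6.1 then gives $|f(1)|\le C\epsilon^2$.

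Suppose that $\xi\le1/2$. Since $|\mathrm{tr}(D\Sigma_i)|\le C\sqrt s$, we have, for $j=1,2$,
$$
\|h_{i,\tau}\|\le C\epsilon,\qquad\|\partial_\tau^jq_{i,\tau}\|\le C\sqrt s,\qquad\|\partial_\tau^jh_{i,\tau}\|\le C\epsilon\sqrt s .
$$
Lemma 6.1 and the chain rule give $|f'|\le C\epsilon\sqrt s$ and $|f''|\le C\epsilon s$ on this range.

Use Taylor's formula when $\xi\le1/2$, and (6.4) when $\xi>1/2$. For all $\tau>0$, we obtain
$$
|f(\tau)-f'(1)(\tau-1)|\le C\epsilon^2+C\epsilon\,\xi^2(1+1/\tau).
$$
Finally, $\mathbb E(\tau-1)=0$ and $\mathbb E\,\xi^2(1+1/\tau)\le2\omega$. So $|\mathbb Ef(\tau)|\lesssim\epsilon^2+\epsilon\omega$. ∎

### 6.4. The proofs of Theorems 3.3 and 3.4

The upper bounds follow from Theorem 3.2. For Theorem 3.4, note that Assumption 3.6 implies Assumption 3.4 with a constant $\kappa$.

#### 6.4.1. Auxiliary lemmas

From now on the populations are normal scale mixtures with a known mixing law. We take $\mu_1=\mu_2=0$, $\Sigma_1=I$ and $\Sigma_2^{-1}=\mathrm{diag}(e^{x_j})$, where $\|x\|_\infty\le\log2$. Write $z=\sqrt w\,y$ and $V=1-1/w$. Then
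$$
\frac{Q(z)}w=\Lambda_x(y)+V\sum_jx_j,\qquad\Lambda_x(y)=\sum_j\{(e^{x_j}-1)y_j^2-x_j\}. \tag{6.5}
$$
The function $\Lambda_x$ is twice the log-likelihood ratio of class 1 to class 2 for the pair $(w,y)$. Under either class its summands are independent, with mean $O(x_j^2)$, variance $\asymp x_j^2$ and fourth moment $O(x_j^4)$.

Fix a vector $x^0$ supported on the first $m\le s/2$ coordinates. Let $k=\lfloor s/2\rfloor$, and let $T$ be a uniformly random $k$-subset of $\{m+1,\dots,p\}$. Put
$$
x^T=x^0+a1_T,\qquad |a|\le a_*:=\sqrt\gamma\,K/4 .
$$
Subscripts $0$ and $T$ refer to these two parameters. We reveal the mixing variables of the training data, which can only help a classifier. Let $\mathbb P_0$ and $\mathbb P_T$ be the laws of the data, and let $\bar{\mathbb P}$ be the mixture over $T$.

Let $P_1$ and $P_2$ be the class laws of a new pair $(w,y)$ under $x^0$. The law $P_1$ is the same for every parameter. Let $\Pi$ be the posterior predictive law of a new pair from class 2 under the prior on $T$, and put $\mathcal H^2=\int(\sqrt{d\Pi}-\sqrt{dP_2})^2$.

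**Lemma 6.4.** *Under Assumption 3.5, the following hold.*

*(i) The total variation distance between $\bar{\mathbb P}$ and $\mathbb P_0$ tends to zero.*

*(ii) $|R_T(G)-R_0(G)|\le\sqrt k\,|a|$ for every rule $G$.*

*(iii) $\bar{\mathbb E}\mathcal H^2\le\zeta^2$, where $\zeta=\epsilon\sqrt{s/p}\;p^{1/32}$.*

*(iv) $\bar{\mathbb E}\{|\hat J\cap T|/(|\hat J|\vee1)\}\to0$, uniformly over data-dependent sets $\hat J$.*

*Proof.* The likelihood ratio of one perturbed coordinate has second moment $e^a/\sqrt{2e^a-1}$, which is at most $e^{a^2}$ for small $a$. So one observation has chi-square divergence at most $e^{ka^2}-1$. This gives (ii).

Let $T'$ be an independent copy of $T$. Compare the hypergeometric variable $|T\cap T'|$ with a binomial one (Hoeffding, 1963, Theorem 4). For up to $2n$ observations from class 2, the chi-square divergence of the mixture satisfies
$$
1+\chi^2\le\mathbb Ee^{2na^2|T\cap T'|}\le\Big(1+\frac{2k}p\,p^{\gamma/8}\Big)^k\le\exp(2k^2p^{\gamma/8-1})\to1. \tag{6.6}
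$$
This proves (i).

Let $\Pi_j$ be the predictive law after $j$ observations from class 2, and put $\iota_j=\bar{\mathbb E}\,\mathrm{KL}(\Pi_j\|P_2)$. The sequence $\Pi_j$ is a martingale, so $\iota_j$ is nondecreasing by convexity. By the chain rule, $\sum_{j<2n}\iota_j$ is the Kullback–Leibler divergence for $2n$ observations. This divergence is at most $\log(1+\chi^2)$. Hence
$$
\bar{\mathbb E}\mathcal H^2\le\iota_n\le2k^2p^{\gamma/8-1}/n\le\zeta^2,
$$
which is (iii).

For (iv), draw $\hat j$ uniformly from $\hat J$, and set $\hat j=0$ if $\hat J$ is empty. As in (6.6), the likelihood ratio of the mixture conditioned on $j\in T$ has second moment at most $2e^{na^2}$. Two applications of the Cauchy–Schwarz inequality give
$$
\bar{\mathbb P}(\hat j\in T)\le\frac{2k}p\sum_{j>m}\{2e^{na^2}\,\mathbb P_0(\hat j=j)\}^{1/2}\le Ckp^{\gamma/32-1/2}\to0. \qquad∎
$$

For the rest of Section 6.4, choose $x^0$ as follows. Four entries equal $\log2$, four equal $-\log2$, and $m_1$ further entries equal $\ell/m_1$. Here $1\le m_1\le s/4$ and $0\le\ell\le\sqrt{m_1}/2$. The parameters given by $x^0$ and $x^T$ then lie in $\Theta(s)$.

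Write $\Lambda_T=\Lambda_0+Z$, where $Z$ is the sum of the terms indexed by $T$. Let $\rho_0$ and $\rho_1$ be the errors of the oracle rules under $x^0$ and $x^T$. By symmetry, $\rho_1$ does not depend on $T$.

**Lemma 6.5.** *(i) For $x\in\{x^0,x^T\}$, the error of any rule $G$ exceeds that of $G_{\Lambda_x}$ by at least $c\pi^2$, where $\pi$ is the probability that they disagree under either class.*

*(ii) Under both classes, the density of $\Lambda_0$ is at least $c_B>0$ on each fixed interval $[-B,B]$.*

*(iii) We have $\rho_0-R_0(G_{\Lambda_0})\le C\ell^2\,\mathbb EV^2$. If $a<0$ and $k|a|\le\ell/2$, then*
$$
\rho_0-\rho_1\ge k|a|\Big(c_B\,\ell\;\mathbb E\big[V^21\{|V|\ell\le B\}\big]-C|a|\Big).
$$

*Proof.* Under either class, $\Lambda_x$ is a $1/2$-regular polynomial in a standard normal vector. So its density and the derivative of its density are bounded.

The excess error in (i) is half the expectation of $|e^{\mp\Lambda_x/2}-1|1\{G\ne G_{\Lambda_x}\}$, with the minus sign under class 1 and the plus sign under class 2. For small $c'$, the event $|\Lambda_x|\le c'\pi$ has probability at most $\pi/2$. This gives (i).

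The first eight summands of $\Lambda_0$ form a difference of two independent gamma variables. Their sum has a fixed density that is continuous and positive on $\mathbb R$. The remaining summands have a sum with bounded second moment. This gives (ii).

Let $f_i$ be the density of $\Lambda_0$ under class $i$, so that $f_1(t)=e^{t/2}f_2(t)$. Define
$$
\Psi(t)=\tfrac12P_1(\Lambda_0+t\le0)+\tfrac12P_2(\Lambda_0+t>0).
$$
Then $\Psi'(t)=\frac12f_2(-t)(1-e^{-t/2})$. Thus $t\Psi'(t)\ge0$ for all $t$, and $t\Psi'(t)\ge c_Bt^2$ for $|t|\le B$. Also $\Psi'(0)=0$ and $|\Psi''|\le C$.

By (6.5), $\rho_0=\mathbb E\Psi(V\ell)$, while $R_0(G_{\Lambda_0})=\Psi(0)$. This gives the first bound in (iii). The variable $Z$ is independent of $(\Lambda_0,V)$, and $|\mathbb EZ|+\mathbb EZ^2\le Cka^2$ under either class. Taylor's formula gives $\rho_1=\mathbb E\Psi(V(\ell+ka))+O(ka^2)$. Hence
$$
\rho_0-\rho_1=\int_{\ell-k|a|}^{\ell}\mathbb E\,V\Psi'(Vt)\,dt+O(ka^2),
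$$
and the second bound follows. ∎

#### 6.4.2. Main proof of (3.2)

We use two mixing laws. The first is $w=1$. The second is $w=1\pm\sigma$ with equal probabilities, where $\sigma=\sqrt{\kappa\wedge1}/4$. Both give radial laws in $\mathcal R(\kappa)$, because
$$
\mathbb E\tau^2=(1+2/p)\,\mathbb Ew^2,\qquad\mathbb E\tau^{-1}=\frac p{p-2}\,\mathbb Ew^{-1}.
$$

Take $\ell=0$ and $a=a_*$, and let $G_0$ and $G_T$ be the oracle rules. By (6.5) and Lemma 6.5(ii),
$$
\varrho:=P_1(G_0\ne G_T)\ge c\,\mathbb E\big(|Z+Vka|\wedge1\big).
$$
For $w=1$, the Paley–Zygmund inequality gives $\varrho\gtrsim\sqrt k\,a\asymp\epsilon$. For $w=1\pm\sigma$, the two values of $V$ differ by at least $2\sigma$. Conditioning on $Z$ then gives $\varrho\gtrsim\sigma ka\wedge1\asymp\epsilon\sqrt\omega\wedge1$.

Let $\hat G$ be any classifier. If $P_1(\hat G\ne G_0)<\varrho/2$, then $P_1(\hat G\ne G_T)\ge\varrho/2$ for every $T$. By Lemma 6.4(i), there is a parameter among $x^0$ and the $x^T$ under which
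$$
\mathbb P\{P_1(\hat G\ne G_Q)\ge\varrho/2\}\ge1/3. \tag{6.7}
$$
Taking the larger of the two values of $\varrho$ proves (3.2). ∎

#### 6.4.3. Main proof of (3.1)

For $w=1$ we have $G_Q=G_{\Lambda_x}$. So (6.7) and Lemma 6.5(i) give the lower bound $c\epsilon^2$. This settles the case $\omega\le\epsilon$.

Now let $\omega>\epsilon$, and put $\bar\omega=\omega\wedge1$. Take $w=1\pm\sigma$ and
$$
m_1=\lfloor s/4\rfloor,\qquad\ell=\tfrac12(\sqrt{m_1}\wedge\sigma^{-1}),\qquad a=-\Big(\eta a_*\wedge\frac\ell{2k}\Big),
$$
where $\eta\in(0,1)$ is a small constant. Then $|V|\asymp\sigma$ and $|V|\ell\le1$. Moreover,
$$
\ell^2\sigma^2\asymp\bar\omega,\qquad\ell\sigma^2\asymp(\omega\wedge\sqrt\omega)/\sqrt s\ge K .
$$
For small $\eta$, Lemma 6.5(iii) gives
$$
\rho_0-\rho_1\ge3\Delta,\qquad\Delta:=c\big[\{\epsilon(\omega\wedge\sqrt\omega)\}\wedge1\big].
$$
Note that $\epsilon\bar\omega\lesssim\Delta\lesssim\bar\omega$.

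The error of a given rule also changes between $x^0$ and $x^T$, and the bound in Lemma 6.4(ii) may exceed $\Delta$. We show that the change is negligible after averaging over the posterior.

Let $\mathcal A$ be the event $|R_0(\hat G)-\rho_0|\le\Delta$. If $\mathbb P_0(\mathcal A)\le3/4$, the risk under $x^0$ is at least $\Delta/4$, and we are done. Otherwise, Lemma 6.4(i), (iii) and Markov's inequality show that $\mathcal A'=\mathcal A\cap\{\mathcal H\le2\zeta\}$ has $\bar{\mathbb P}$-probability at least $1/3$.

Let $\bar R(\hat G)$ be the posterior mean of $R_T(\hat G)$, and put $\phi=1\{\hat G=1\}-1\{G_{\Lambda_0}=1\}$. The first $m$ coordinates of $y$ have the same law under $\Pi$ and $P_2$. Hence, by the Cauchy–Schwarz inequality,
$$
2|\bar R(\hat G)-R_0(\hat G)|=\Big|\int\phi\,d(\Pi-P_2)\Big|\le2\mathcal H\Big(\int\phi^2dP_2\Big)^{1/2}+\mathcal H^2. \tag{6.8}
$$
On $\mathcal A$, Lemma 6.5(iii) gives $R_0(\hat G)-R_0(G_{\Lambda_0})\le C\bar\omega$. Lemma 6.5(i) then gives $\int\phi^2dP_2\le C\bar\omega^{1/2}$. So on $\mathcal A'$ the right side of (6.8) is at most $C(\zeta\bar\omega^{1/4}+\zeta^2)$. Since $\bar\omega\ge\epsilon\ge\sqrt{s/p}$ and $s\le\sqrt p$,
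$$
\frac{\zeta\bar\omega^{1/4}+\zeta^2}{\epsilon\bar\omega}\le(s/p)^{1/8}p^{1/32}+(s/p)\,p^{1/16}\to0 .
$$
Thus $|\bar R(\hat G)-R_0(\hat G)|\le\Delta$ on $\mathcal A'$, and so $\bar R(\hat G)-\rho_1\ge\Delta$ there. By Jensen's inequality,
$$
\max_T\mathbb E_T|R_T(\hat G)-\rho_1|\ge\bar{\mathbb E}|\bar R(\hat G)-\rho_1|\ge\Delta/3. \qquad∎
$$

#### 6.4.4. Main proof of Theorem 3.4

Take $m_1=1$, $\ell=1/2$ and $a=-\{a_*\wedge(4k)^{-1}\}$. Since $w$ is not constant, $\mathbb E[V^21\{|V|\ell\le B\}]>0$ for some fixed $B$. Since $a\to0$, Lemma 6.5(iii) gives
$$
\rho_0-\rho_1\ge3\Delta,\qquad\Delta:=ck|a|\asymp sK\wedge1. \tag{6.9}
$$
Repeat the argument of Section 6.4.3, using only $\phi^2\le1$ in (6.8). On $\mathcal A'$ the right side of (6.8) is $O(\zeta)=o(\epsilon)=o(\Delta)$. So the risk is at least $\Delta/4$. The same lower bound holds for the disagreement, which is the larger loss. ∎

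### 6.5. The proofs of Theorems 4.1 and 4.2

**Lemma 6.6.** *Let Assumptions 3.5 and 3.6 hold. Let $x^0$ be supported on $m$ coordinates, with $\|x^0\|_\infty\le\log2$. Put $\lambda=\lambda_1\vee\lambda_2$, and suppose that $\lambda_j/K\to\infty$ and $m\lambda\to0$. Under $\mathbb P_0$, we have $\|\tilde D-D\|_1=O_P(m\lambda)$ and, for $i=1,2$,*
$$
\sup_{w>0}\ (1+w)^{-1}\big\|(\tilde Q-Q)(\sqrt w\,\Sigma_i^{1/2}g)\big\|=O_P(m\lambda).
$$

*Proof.* We first show that
$$
\|\tilde\mu_i\|_\infty+\|\tilde\Sigma_i-\Sigma_i\|_{\max}=O_P(K). \tag{6.10}
$$
Lu and Feng (2025) give bounds of this type under other radial conditions, so we include a proof.

Fix a class, call its observations $X_l$, and put $\xi_l=\|X_l\|_2$ and $U_l=U(X_l)$. Second moment computations give $\|\sum_lU_l\|_2=O_P(\sqrt n)$ and $\|\sum_lU_lU_l^T\|_F=o_P(n)$. Sub-Gaussian tails give
$$
\max_l\|U_l\|_\infty=O_P\big(\sqrt{\log p/p}\big),\qquad\Big\|\sum_lU_l\Big\|_\infty=O_P\big(\sqrt{n\log p/p}\big).
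$$
With probability tending to one, at least half of the $\xi_l$ are at most $C\sqrt p$. For every vector $v$,
$$
\|X_l-v\|_2\ge\xi_l-U_l^Tv+\frac{\|v\|_2^2-(U_l^Tv)^2}{2(\xi_l+\|v\|_2)} .
$$
So, uniformly over $\|v\|_2\le\sqrt p$,
$$
\sum_l(\|X_l-v\|_2-\xi_l)\ge cn\|v\|_2^2/\sqrt p-O_P(\sqrt n)\|v\|_2 .
$$
Convexity gives $\|\tilde\mu\|_2=O_P(\sqrt{p/n})$.

Since $\mathbb Ew^{-1}<\infty$, we have $nP(w\le M/n)\to0$ for every fixed $M$. Together with the chi-square lower tail, this gives $\min_l\xi_l/\sqrt{p/n}\to\infty$ in probability. Hence, with probability tending to one, each $d_l=\|X_l-\tilde\mu\|_2$ lies in $[\xi_l/2,2\xi_l]$, and the signs $\tilde U_l=U(X_l-\tilde\mu)$ sum to zero. We have
$$
\tilde U_l-U_l=\frac{(\xi_l-d_l)U_l-\tilde\mu}{d_l},\qquad\max_l\|(\xi_l-d_l)U_l\|_\infty=O_P(K).
$$
Summing over $l$ and using $\sum_ld_l^{-1}\gtrsim n/\sqrt p$ gives $\|\tilde\mu\|_\infty=O_P(K)$.

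Since $\mathbb E(p/\xi_l^2)\le C$, the same identity gives $(p/n)\sum_l\|\tilde U_l-U_l\|_\infty^2=O_P(K^2)$. Lemma 6.2 and the Cauchy–Schwarz inequality now show that $(\mathrm{tr}\,\Sigma/n)\sum_l\tilde U_l\tilde U_l^T$ is within $O_P(K)$ of $\Sigma$ in maximum norm. The trace estimator has relative error $O_P(n^{-1/2})$ by Chebyshev's inequality. This proves (6.10).

Because $D$ and $\Sigma_i$ are diagonal, the first constraint in (2.1) takes the value $O_P(K+mK^2)=o_P(\lambda_1)$ at $D$. So, with probability tending to one, $D$ and $\beta=0$ are feasible. Then $\tilde\beta=0$ and $\|\tilde D\|_1\le m$.

The map $\mathcal V$ of Section 6.2 multiplies each entry by a number that is at least $1/2$. Thus $H=\tilde D-D$ satisfies
$$
\|H\|_1\le2m\|H\|_{\max}\le4m\{2\lambda+O_P(K)\|H\|_1\}.
$$
Since $mK\to0$, this gives $\|H\|_1=O_P(m\lambda)$.

The norm $N(A)=\sum_i\max_j|A_{ij}|$ is submultiplicative and dominates $|\mathrm{tr}A|$. For $A=(I+D)^{-1}\{H\tilde\Sigma_1+D(\tilde\Sigma_1-I)\}$, we have $N(A)=O_P(m\lambda)$. The series for $\log|I+A|$ therefore gives $\log|I+\tilde D\tilde\Sigma_1|-L=O_P(m\lambda)$. The other terms of $\tilde Q-Q$ have norm at most $Cw\|H\|_1+O_P(mK)(1+\sqrt w)$. ∎

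*Proof of Theorem 4.1.* Use the parameters of Section 6.4.4, for which $m=9$. Given $w$, the oracle discriminant is $w/2$-regular under either class. Lemmas 6.1 and 6.6 give
$$
|R_0(G_{\tilde Q})-\rho_0|\le O_P(\lambda)\,\mathbb E(1+w^{-1})=o_P(\Delta)
$$
under $\mathbb P_0$. By Lemma 6.4(i), the same holds under $\bar{\mathbb P}$. Since $k\to\infty$, Lemma 6.4(ii) gives $|R_T-R_0|=o(\Delta)$ for every rule. By (6.9), $R_T(G_{\tilde Q})-\rho_1\ge\Delta$ with $\bar{\mathbb P}$-probability tending to one. Choose the $T$ for which this probability is largest. ∎

For the family (4.1), let $x^0$ consist of the first $m$ entries of $x$, and let $a=b\sqrt{8m}/k$. Since $m=o(s^2K^2)$, we have $m=o(s)$, $a=o(K)$ and $\sqrt k\,a\to0$. So Lemma 6.4 applies.

We need one fact about normal laws. Suppose that $\|v\|_\infty\to0$ and that $\|v\|_2$ is bounded. Then the Bayes error between $N(0,I)$ and $N(0,\mathrm{diag}(e^{-v_j}))$ is
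$$
\Phi(-\|v\|_2/\sqrt8)+o(1). \tag{6.11}
$$
To see this, pass to a subsequence along which $\|v\|_2\to t$. If $t>0$, Lyapunov's theorem shows that $\Lambda_v$ converges to $N(\pm t^2/2,2t^2)$ under the two classes. If $t=0$, the Kullback–Leibler divergence tends to zero.

*Proof of Theorem 4.2.* The entries of $x^T$ sum to zero, so $G_Q=G_{\Lambda_T}$ by (6.5). This rule is optimal even when $w$ is observed, and hence it is the Bayes rule. Since $\|x^T\|_2^2\to8b^2$, part (i) follows from (6.11).

Under $x^0$, Lemma 6.6 and (6.5) give
$$
\tilde Q(z)/w=\Lambda_0(y)-Vb\sqrt{8m}+o_P(1)
$$
for a new observation from either class. Here $\Lambda_0=O_P(1)$, and $V\ne0$ almost surely. So, with probability tending to one, SSQDA assigns $z$ to class 1 exactly when $w<1$. This event is independent of the class, and therefore $R_0(G_{\tilde Q})\to1/2$ in $\mathbb P_0$-probability.

By Lemma 6.4(i) and (ii), $R_T(G_{\tilde Q})\to1/2$ in $\bar{\mathbb P}$-probability. In the same way, $\|\tilde D-D_T\|_F\le\|\tilde D-D_0\|_1+C\sqrt k\,a\to0$. Averaging over $T$ gives a sequence along which both limits hold. ∎

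### 6.6. The proof of Theorem 4.3

Fix a nonempty set $J$. Let $q(J)$ be the fraction of its elements that exceed $m$, and let $\bar x$ be the average of $x_j^0$ over $J$. Put $v_j=x^0_j-\bar x$ for $j\in J$. Then
$$
|\bar x|\vee\|v\|_\infty\le b\sqrt{8/m},\qquad\|v\|_2^2=8b^2\,\frac{|J\cap\{1,\dots,m\}|}m\,q(J)\le8b^2q(J). \tag{6.12}
$$
Under $x^0$, an observation from class 2 satisfies
$$
z_J=\sqrt{we^{-\bar x}}\ \mathrm{diag}(e^{-v_j/2})\,g_J .
$$
The variable $\log w$ has a density, and translation is continuous in $L^1$. So the total variation distance between $we^{-\bar x}$ and $w$ tends to zero, uniformly in $J$.

Replace $we^{-\bar x}$ by $w$, and then reveal $w$. What remains is the normal problem of (6.11). Together with (6.12) and Lemma 6.4(ii), this shows that every rule $G$ using only $z_J$ satisfies
$$
R_T(G)\ge\Phi\big(-b\sqrt{q(J)}\big)-o(1),
$$
uniformly in $J$, $T$ and $G$. The bound also holds for empty $J$, with $q(J)=0$.

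If $\max_T\mathrm{FDR}\le\alpha$, then Lemma 6.4(iv) gives $\bar{\mathbb E}q(\hat J)\le\alpha+o(1)$. The function $q\mapsto\Phi(-b\sqrt q)$ is convex and decreasing. By Jensen's inequality,
$$
\max_T\mathbb E_TR_T(\hat G)\ge\Phi(-b\sqrt\alpha)-o(1).
$$

It remains to attain this bound. For $\alpha=0$, a constant rule does so. For $\alpha>0$, take $J=\{1,\dots,\lfloor m/(1-\alpha)\rfloor\}$. Its false discovery proportion is at most $\alpha$ for every $T$. Classify by the sign of $\sum_{j\in J}(e^{v_j}-1)z_j^2$.

This rule does not change when $z$ is rescaled. Since $\sum_jv_j=0$, it is also the Bayes rule of the normal problem in (6.11). By (6.12), $\|v\|_2^2\to8b^2\alpha$, so its error under $x^0$ tends to $\Phi(-b\sqrt\alpha)$. By Lemma 6.4(ii), the same holds under every $x^T$. ∎
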